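# A Short Proof of the Error Bound for the SOCP Relaxation of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem in Tseng's study of the second-order cone programming (SOCP) relaxation of sensor network localization says that the sensors uniquely positioned by the relaxation are accurate up to the square root of the distance error. We give a short, elementary proof of a stronger statement. The relaxation always has a solution whose distance from the true configuration is at most a constant times the largest underestimate of a squared distance. The constant depends on the graph and the true positions, but not on the measurements. Hence the error of a uniquely positioned sensor is at most linear in the distance error. We also show that an inequality on which the original argument relies, a square-root bound for arbitrary configurations, is false as stated. We replace it by a bound whose exponent is best possible in the worst case.

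**Key words.** Sensor network localization, second-order cone program, error bound, nearest solution.

## 1 Introduction

We consider the following form of the sensor network localization problem.

> There are $n$ points $p_1,\dots,p_n\in\Re^d$. The first $m$ (the *sensors*) are unknown and the others (the *anchors*) are known. A nonempty set $\mathcal A$ of edges is given, each joining a sensor to another point. For each $e=(i,j)\in\mathcal A$ we have a measurement $d_e>0$ of $\|p_i-p_j\|$. The task is to estimate the sensors.

A *configuration* is a vector $x=(x_1,\dots,x_n)$ with $x_i=p_i$ for $i>m$. We write $x_e=x_i-x_j$ for $e=(i,j)$. Following work of Doherty, Pister and El Ghaoui [6], and as a cheaper alternative to the semidefinite relaxation of Biswas and Ye [2], Tseng [11] studied the SOCP relaxation

$$
\min_{x,y}\ \sum_{e\in\mathcal A}|y_e-d_e^2|\qquad\text{s.t.}\quad y_e\ge\|x_e\|^2\quad\forall e\in\mathcal A. \tag{1}
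$$

For fixed $x$, the unique best choice of $y_e$ is $\max\{\|x_e\|^2,d_e^2\}$. Thus (1) amounts to minimizing

$$
F(x)=\sum_{e\in\mathcal A}\big[\|x_e\|^2-d_e^2\big]_+ ,
$$

and we also call the minimizers of $F$ *solutions*. An edge is *tight* at $x$ if $\|x_e\|\ge d_e$, so that its constraint in (1) is active, and *slack* otherwise. A sensor is *uniquely positioned* if it has the same position in all solutions. We use two measures of the distance error:

$$
\Delta=\sum_{e\in\mathcal A}\big|d_e^2-\|p_e\|^2\big|,\qquad 
\eta=\max_{e\in\mathcal A}\big[\|p_e\|^2-d_e^2\big]_+\ \le\ \Delta .
$$

The main theorem of [11], stated in its abstract and in its Section 7, is that for fixed $\mathcal A$ and $p$, *every uniquely positioned sensor has error $O(\sqrt\Delta)$.*

The argument in [11] has three parts. (We use the numbering of the manuscript revised July 28, 2006.) Its Proposition 3 describes the uniquely positioned sensors through the tight edges. Its Proposition 5 compares these edges with those of the noise-free problem. Its Proposition 6 supplies the rate, through an induction on layers of multipliers. To state that proposition, let

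$$
q_e(x)=\|x_e\|^2-\|p_e\|^2,\qquad \Xi=\{x: q_e(x)\le0\ \ \forall e\in\mathcal A\},
$$

let $\bar{\mathcal B}$ be the set of edges $e$ for which $q_e$ vanishes on all of $\Xi$, and let $\rho(x)=\max_{e\in\bar{\mathcal B}}[q_e(x)]_+$. For an edge set $\mathcal E$, let $M_{\mathcal E}$ be the set of sensors that meet an edge of $\mathcal E$. The assertion is that, for some constant $L$,

$$
\max_{i\in M_{\bar{\mathcal B}}}\|x_i-p_i\|\le L\,\rho(x)^{1/2}\qquad\text{for all configurations }x. \tag{2}
$$

Inequality (2) is false, as Section 2 shows. The main theorem is nevertheless true, and its proof needs none of the three parts. A uniquely positioned sensor is in the same place in every solution, so it suffices to find *one* accurate solution. In Section 3 we show that the solution nearest to $p$ is within $O(\eta)$ of $p$. The proof uses only a convergent sequence of unit vectors and the expansion of a square. It requires no assumption of small noise, connectivity or general position.

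Section 3 is the complete proof of the main theorem. The later sections account for the accompanying statements of [11]. Section 4 recovers its Propositions 3(c) and 5, Section 5 corrects (2), and Section 6 treats other objective functions.

The method has antecedents. Taking a point of least norm and moving it against a limiting direction is a standard way to prove Frank–Wolfe type existence theorems; see Blum and Oettli [3], Luo and Zhang [7], and Bertsekas and Tseng [1]. There the points tend to infinity, whereas here they may tend to $p$. A motion that shortens some tight edges and preserves the others already appears in the proof of [11, Proposition 5(b)]. For other relaxations, Pong and Tseng [9] study accuracy under noise in an edge-based semidefinite model, and Nie [8] obtains a linear bound for a sum of squares model under additional assumptions. We know of no earlier linear bound for (1), and of no proof of Tseng's theorem that avoids (2).

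Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $[a]_+=\max\{a,0\}$. A *displacement* is a vector $v=(v_1,\dots,v_n)$ with $v_i=0$ for $i>m$, and $v_e$ is defined like $x_e$.

## 2 An Illustrative Example

Take two sensors and three anchors in the plane:

$$
p_1=(0,0),\quad p_2=(0,1),\qquad p_3=(-1,0),\quad p_4=(1,0),\quad p_5=(0,2).
$$

Let $\mathcal A=\{(1,3),(1,4),(1,2),(2,5)\}$. All four edges have length 1. In $\Xi$, sensor 1 must be the midpoint of $p_3$ and $p_4$, and then sensor 2 must be the midpoint of $p_1$ and $p_5$. So $\Xi=\{p\}$ and $\bar{\mathcal B}=\mathcal A$. For $0<s<1$, put

$$
x_1=(0,\,s^2),\qquad x_2=(s,\,1+s^2/2). \tag{3}
$$

Then

$$
q_{13}(x)=q_{14}(x)=s^4,\qquad q_{12}(x)=q_{25}(x)=s^4/4,\qquad \|x_2-p_2\|\ge s .
$$

Inequality (2) would give $s\le Ls^2$, which fails for small $s$. The same example refutes [11, Corollary 1]. The gap is at inequality (25) of [11]. It is derived with the first layer of sensors at their true positions, and is then applied when those sensors have moved.

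The example also shows where to look for a proof. If $d_e^2=1+2s^4$ for every $e$, then (3) is a solution with all edges slack, and its error is of order $\Delta^{1/4}$. So one cannot hope for a square-root bound on every solution. But here no sensor is uniquely positioned, and there is a much better solution, namely $p$ itself.

## 3 Error Analysis via the Nearest Solution

We first note that solutions exist. Translating an anchor-free connected component of the graph $(\{1,\dots,n\},\mathcal A)$ changes no edge vector. Call a configuration *normalized* if the first point of each such component is at the origin. Normalized configurations with bounded edge lengths form a bounded set, so $F$ attains its minimum. The solution set is closed, and hence has a point nearest to $p$.

**Proposition 1** *For each $\mathcal A$ and $p$ there is a constant $K$ such that, for all measurements $d_e>0$, some solution $x$ satisfies $\|x-p\|\le K\eta$.*

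**Proof.** Suppose not. Then for each $t=1,2,\dots$ there are measurements, with error $\eta_t$, whose solution $x^t$ nearest to $p$ satisfies $s_t:=\|x^t-p\|>t\eta_t$. Write

$$
x^t=p+s_tv^t .
$$

Along a subsequence, $v^t$ converges to a unit displacement $v$ and the set of tight edges at $x^t$ is constant. Note that $\eta_t/s_t\to0$.

Let $e$ be a tight edge with $v_e\ne0$. We claim that

$$
\langle x^t_e,v_e\rangle=\langle p_e,v_e\rangle+s_t\langle v^t_e,v_e\rangle>0\qquad\text{for all large }t. \tag{4}
$$

Since $\langle v^t_e,v_e\rangle\to\|v_e\|^2>0$, this is clear if $\langle p_e,v_e\rangle\ge0$. Suppose that $\langle p_e,v_e\rangle<0$. Tightness gives $\|p_e+s_tv^t_e\|^2\ge\|p_e\|^2-\eta_t$, that is,

$$
s_t\|v^t_e\|^2\ \ge\ -2\langle p_e,v^t_e\rangle-\eta_t/s_t .
$$

Hence $\liminf s_t\ge-2\langle p_e,v_e\rangle/\|v_e\|^2$, and so $\liminf\langle x^t_e,v_e\rangle\ge-\langle p_e,v_e\rangle>0$. This proves (4).

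Fix $t$ so large that $\langle v^t,v\rangle>0$ and (4) holds for all such edges. Move $x^t$ to $x^t-\epsilon v$, with $\epsilon>0$ small. Slack edges stay slack. A tight edge is unchanged if $v_e=0$, and becomes shorter by (4) if $v_e\neq0$. Thus $F$ does not increase, and $x^t-\epsilon v$ is also a solution. But

$$
\|x^t-\epsilon v-p\|^2=s_t^2-2\epsilon s_t\langle v^t,v\rangle+\epsilon^2<s_t^2,
$$

contradicting the choice of $x^t$. ∎

Tseng's theorem follows at once, with a better rate. Let $R=\max_{e\in\mathcal A}\|p_e\|$.

**Corollary 1** *Let $K$ be as in Proposition 1. For all measurements $d_e>0$, every solution $x$, and every sensor $i$ that is uniquely positioned under these measurements,*

$$
\|x_i-p_i\|\ \le\ K\eta\ \le\ KR\sqrt\Delta .
$$

**Proof.** Sensor $i$ has the same position in $x$ as in the solution given by Proposition 1. The second inequality holds because $\eta\le R^2$ and $\eta\le\Delta$. ∎

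The linear rate cannot be improved. Take one sensor at the origin, joined to anchors at $(\pm1,0)$, with measurements $1+\epsilon$ and $1-\epsilon$. The unique solution has error $\epsilon$, while $\eta=2\epsilon-\epsilon^2$.

The constant must depend on $p$, even in the square-root bound. In Section 2, regard (3) as the true configuration and let all measurements equal 1. The unique solution then has error at least $s$, while $\Delta=5s^4/2$.

## 4 Interior Solutions and Tight Edges

In [11] the result is also phrased in terms of the set $\mathcal B$ of edges that are tight at every solution. This set can be read off from an *interior solution*, meaning a point in the relative interior of the solution set of (1). The following is [11, Proposition 3(c)], which we reprove to keep the paper self-contained. It shows that Corollary 1 applies exactly to the sensors in $M_{\mathcal B}$.

**Proposition 2** *The tight edges at any interior solution are those of $\mathcal B$. A sensor is uniquely positioned if and only if it belongs to $M_{\mathcal B}$.*

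**Proof.** The solution set of (1) is convex, and $\sigma_e=y_e-\|x_e\|^2$ is concave and nonnegative on it. If such a function vanishes at a relative interior point, it vanishes identically. This proves the first assertion.

Fix an interior solution $(x,y)$. A sensor outside $M_{\mathcal B}$ meets only slack edges, so it can be moved slightly and is not uniquely positioned.

Now let $(x',y')$ be any solution. At the midpoint of the two solutions, $\sigma_e\ge\|x_e-x'_e\|^2/4$. Hence $x_e=x'_e$ for $e\in\mathcal B$, and $x_i-x_i'$ is constant on each connected component $C$ of $(\{1,\dots,n\},\mathcal B)$. It remains to show that $C$ contains an anchor if it contains an edge. If it does not, multiply $x_i$ by $1-\epsilon$ for all $i\in C$, and keep $y$. For small $\epsilon>0$ this is again a solution, because all edges outside $\mathcal B$ were slack. The edges of $\mathcal B$ in $C$ had positive length, so they now have $\sigma_e>0$. This contradicts the definition of $\mathcal B$. ∎

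Interior solutions are dense in the solution set, so uniqueness among interior solutions is the same as uniqueness among all solutions.

Next let $\Xi_{\mathcal B}=\{x\in\Xi:q_e(x)=0\ \forall e\in\mathcal B\}$, a set that contains $p$. Together with Corollary 1 and Proposition 2, the next corollary gives all of [11, Proposition 5].

**Corollary 2** *Fix $\mathcal A$ and $p$.*

**(a)** *If $\eta$ is sufficiently small, then $\mathcal B\subseteq\bar{\mathcal B}$, and hence $\Xi_{\mathcal B}=\Xi$.*

**(b)** *As $\Delta\to0$, the distance from $x$ to $\Xi_{\mathcal B}$ tends to zero uniformly over all solutions $x$.*

**Proof.** (a) For $e\notin\bar{\mathcal B}$, fix $z\in\Xi$ with $\|z_e\|<\|p_e\|$. No edge is longer in $z$ than in $p$, so replacing $p$ by $z$ does not increase $\eta$. Proposition 1, applied to $z$, gives a constant $K_z$ and a solution with $\|x_e\|\le\|z_e\|+2K_z\eta$. Since $d_e^2\ge\|p_e\|^2-\eta$, the edge $e$ is slack at this solution when $\eta$ is small.

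(b) Every solution satisfies $q_e(x)\le F(x)+\Delta\le F(p)+\Delta\le2\Delta$ for all $e$. So any sequence of normalized solutions with $\Delta\to0$ is bounded, and its cluster points lie in $\Xi$. Normalizing does not change the distance to $\Xi$, and $\Xi=\Xi_{\mathcal B}$ for small $\Delta$ by (a). ∎

## 5 Error Bound for Arbitrary Configurations

We now determine what can be said in place of (2). The upper bound below follows the multiplier argument of Wang and Pang [12] and Tseng [11], keeping the term that was lost in [11]. Repeated square roots of this kind are familiar from [12] and from Sturm [10]. Connelly and Gortler [5] illustrate a related sensitivity in frameworks with several levels of stress.

We use Gordan's theorem [4]: given finitely many linear forms on a finite-dimensional space, either some vector makes them all negative, or some nontrivial nonnegative combination of them is identically zero.

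**Proposition 3** *Suppose that $p_1,\dots,p_n$ are distinct and that $k=|M_{\bar{\mathcal B}}|\ge1$.*

**(a)** *There is a constant $L$, depending on $\mathcal A$ and $p$, such that every configuration $x$ satisfies*

$$
\max_{i\in M_{\bar{\mathcal B}}}\|x_i-p_i\|\le L\big(\rho(x)^{1/2}+\rho(x)^{1/2^k}\big).
$$

**(b)** *For each $k$ there is a network in $\Re^2$ with $k$ sensors for which the exponent $1/2^k$ cannot be increased.*

**Proof.** (a) By averaging, choose $z\in\Xi$ with $q_e(z)<0$ for all $e\notin\bar{\mathcal B}$. For $e\in\bar{\mathcal B}$ we have $0=q_e((z+p)/2)=-\|z_e-p_e\|^2/4$, so $z_e=p_e$.

Let $W$ consist of the anchors and a proper subset of $M_{\bar{\mathcal B}}$, and let $\mathcal E\neq\emptyset$ be the set of edges of $\bar{\mathcal B}$ with an end outside $W$. No displacement $v$ vanishing on $W$ has $\langle p_e,v_e\rangle<0$ for all $e\in\mathcal E$. Otherwise $z+\epsilon v$ would lie in $\Xi$ for small $\epsilon>0$ and have $q_e<0$ on $\mathcal E$. By Gordan's theorem, there are $\lambda_e\ge0$, not all zero, such that

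$$
\ell(v)=\sum_{e\in\mathcal E}\lambda_e\langle p_e,v_e\rangle
$$

depends only on $(v_j)_{j\in W}$. Put $u=x-p$ and $\mu=\max_{j\in W}\|u_j\|$. Then

$$
\sum_{e\in\mathcal E}\lambda_e\|u_e\|^2=\sum_{e\in\mathcal E}\lambda_eq_e(x)-2\ell(u)\le C\,(\rho(x)+\mu),
$$

with $C$ independent of $x$.

Some edge with $\lambda_e>0$ has an end in $W$. Otherwise the displacement equal to $p_i$ off $W$ and to $0$ on $W$ would give $0=\ell(v)=\sum\lambda_e\|p_e\|^2>0$. The other end of this edge is a sensor $i\in M_{\bar{\mathcal B}}\setminus W$, and

$$
\|u_i\|\le\mu+\big(C(\rho(x)+\mu)/\lambda_e\big)^{1/2}.
$$

Start with $W$ equal to the set of anchors, so that $\mu=0$, and add such sensors one at a time. After $r$ steps, $\mu=O(\rho(x)^{1/2^r})$ for $\rho(x)\le1$ and $\mu=O(\rho(x)^{1/2})$ for $\rho(x)\ge1$. Taking $r=k$ proves (a).

(b) Let $w_i=(1,0)$ for odd $i$ and $w_i=(0,1)$ for even $i$. Start from an anchor $p_0=(-1,0)$. For $i=1,\dots,k$, place sensor $i$ at $p_i=p_{i-1}+w_i$ and an anchor at $a_i=p_i+w_i$, and join sensor $i$ to point $i-1$ and to $a_i$. The points are distinct and all edges have length 1. As in Section 2, induction on $i$ gives $\Xi=\{p\}$ and $\bar{\mathcal B}=\mathcal A$.

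For $0<\tau\le1$, put

$$
t_i=\tfrac12\tau^{1/2^i},\qquad x_i=p_i+t_i^2w_i+t_iw_{i+1}.
$$

Then $t_{i-1}=2t_i^2\le t_i\le\frac12$, and

$$
\begin{aligned}
x_i-a_i&=-(1-t_i^2)w_i+t_iw_{i+1},\\
x_i-x_{i-1}&=(1-t_i^2)w_i+(t_i-t_{i-1}^2)w_{i+1}\qquad(i\ge2).
\end{aligned}
$$

These vectors have squared length at most $(1-t_i^2)^2+t_i^2\le1$. The only other edge joins sensor 1 to $p_0$, and it has $q_e(x)=3t_1^2+t_1^4\le\tau$. Thus $\rho(x)\le\tau$, while $\|x_k-p_k\|\ge\frac12\tau^{1/2^k}$. ∎

## 6 Variants of the Relaxation

The proof of Proposition 1 uses only two properties of the solution set. It is nonempty and closed, and together with any $x$ it contains every configuration $x'$ such that

$$
\|x'_e\|\le\max\{\|x_e\|,d_e\}\qquad\forall e\in\mathcal A .
$$

Both properties also hold for the objective functions

$$
\max_{e\in\mathcal A}\big[\|x_e\|^2-d_e^2\big]_+\qquad\text{and}\qquad\sum_{e\in\mathcal A}\big[\|x_e\|-d_e\big]_+ .
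$$

These are the SOCP relaxations of problems (31) and (32) of [11]. Proposition 1 and Corollary 1 therefore hold for them with the same proofs. For the error bound, this answers a question raised in [11, Section 12].

## 7 Future Directions

The proof of Proposition 1 gives no formula for $K$, and Section 3 shows that $K$ can be large near a degenerate configuration. Can $K$ be bounded by a quantity computed from the network? How large is it when the points are uniformly distributed in a square, as in the simulations of [11]?
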